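# Entropy Is the Exact Growth Rate of Well-Conditioned Koopman Sub-dictionaries for Typical Conservative or Hyperbolic Torus Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-dictionary selection builds a Koopman model by keeping a few observables from a large prescribed dictionary. We determine the exponential growth rate of the cost of forecasting the state for $T$ steps in this way. We consider $C^\infty$ diffeomorphisms of the torus that preserve volume or have a mixing hyperbolic attractor. The cost of a sub-dictionary is its size divided by the smallest eigenvalue of its Gram matrix. Fix any initial dictionaries of size $\exp\exp(o(T))$. After an explicit, arbitrarily small random $C^\infty$ perturbation of the map, the least cost almost surely has growth rate at least the Kolmogorov–Sinai entropy. For nonergodic maps, this means the essential supremum of the entropy over ergodic components. Conversely, one dictionary of semialgebraic indicator functions attains this rate for every map in the class, using orthonormal sub-dictionaries and population-level Extended Dynamic Mode Decomposition. For the perturbed hyperbolic attractors the transition is abrupt: below the entropy rate, the best forecast is asymptotically no better than a constant, in probability. The lower bound treats an orbit as a decision tree that queries the perturbation.

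## 1 Introduction

The Koopman operator $\mathcal Kf=f\circ G$ turns a nonlinear map $G$ into a linear evolution of observables. Extended Dynamic Mode Decomposition (EDMD) [2, 3] compresses this operator to the span of a finite dictionary and forecasts by taking powers of the resulting matrix. Its accuracy is limited by the choice of dictionary.

**The selection problem.** Hong, Li, Colbrook and Lyu [1] start from $\tilde N$ explicit observables, rank them by personalized PageRank (PPR) from a few seeds, and keep the top $N$. Their detection theorems apply once a nearly invariant sub-dictionary is present. This leaves a prior question: *how small can an accurate sub-dictionary be, when both the initial dictionary and the selection rule are chosen as well as possible?*

Dimension counting does not answer it. The $T+1$ delay observables $f,\mathcal Kf,\dots,\mathcal K^Tf$ forecast $f$ exactly for $T$ steps. For the chaotic cat map and a Fourier seed, they are all Fourier modes. One might therefore hope that a rich enough dictionary contains a short accurate list for most systems.

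**Our approach.** We perturb the map by tiny independent translations in the cells of a fine grid. To compute $f(G^Tx)$, one has to look up the translations in the cells that the orbit visits, and these cells carry all the information in the orbit. From this we construct a test function that correlates with $\mathcal K^Tf$ but is exponentially close to orthogonal to every element of the dictionary. It defeats all selection rules at once.

**Contributions.** All results concern the two classes of torus maps in Assumption 1.

1. **A lower bound for arbitrary dictionaries.** For dictionaries of size $\exp\exp(o(T))$ and a randomly perturbed map, we bound from below the error of every sub-dictionary of cost at most $e^{RT}$ (Theorem 2). The observables need not be local, positive or smooth. In the volume-preserving case, neither hyperbolicity nor ergodicity is assumed.
2. **A matching universal dictionary.** One system-independent dictionary attains the entropy rate (Theorems 1 and 3).
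3. **Consequences.** For perturbed maps we exclude any prescribed subexponential size without a conditioning assumption, and we bound the row sums of accurate EDMD matrices from below (Corollaries 4 and 5). Among hyperbolic attractors the lower bound is also Baire generic (Corollary 6).
4. **Sharpness of the budget.** For volume-preserving maps, initial dictionaries of size $\exp\exp(\kappa T)$ reduce the cost to $O(T)$, for any $\kappa>0$ (Proposition 7).

### 1.1 Related work

**Dictionary selection and entropy.** Pruning methods [4, 5, 6] and PPR [1] extract models from a given dictionary, but do not determine how large the model must be. The closest lower bounds are due to Hauser and Hölz [7]. For spans of indicator functions of a partition, they obtain an exponential bound in terms of entropy. For general subspaces their bound is linear in $T$, as delay observables require. We obtain the exponential rate for arbitrary observables and adaptive selection, together with a matching construction. The price is smoothness, typicality and a charge for ill-conditioning. Entropy also governs prediction from a recorded trajectory [8], although a fixed finite Koopman model need not determine it [9].

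**Tools.** Limiting the depth of search in a dictionary, and embedding a hypercube of local perturbations, are ideas from nonlinear approximation [10]. Our notion of a typical map is in the spirit of prevalence [11]. We use the Efron–Stein decomposition and hypercontractivity [12]. The counting in Theorem 1 comes from the proof of Ruelle's inequality [15]. The three parts of Lemma 8 adapt arguments of Ornstein and Weiss [16], Katok [17], and Impagliazzo, Moore and Russell [18].

## 2 Algorithm

**Systems.** Let $\mathcal M=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $\mu$ be the sampling distribution and $\|\cdot\|$ the norm of $L^2(\mu)$.

**Assumption 1.** The map $G$ is a $C^\infty$ diffeomorphism of $\mathcal M$, and one of the following holds.

- **(V)** $\mu$ is Lebesgue measure and $G$ preserves it.
- **(A)** $\mu$ has a $C^\infty$ density whose positivity set $\mathcal U$ satisfies $G(\overline{\mathcal U})\subset\mathcal U$, and $\bigcap_{n\ge0}G^n\mathcal U$ is a topologically mixing, uniformly hyperbolic attractor.

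Let $\nu_G$ be $\mu$ in case (V) and the Sinai–Ruelle–Bowen (SRB) measure in case (A). Write $h_G(x)$ for the Kolmogorov–Sinai entropy of the ergodic component of $x$. In case (A) this is the constant $h_{\nu_G}(G)$. Put
$$h^*(G)=\operatorname*{ess\,sup}_x h_G(x).$$
If $\nu_G$ is ergodic, $h^*(G)$ is its entropy.

Let $\Pi_G$ be conditional expectation onto the Pinsker algebra, the largest zero-entropy factor. In case (A), $\Pi_Gf=\int f\,d\nu_G$.

**Koopman operator and EDMD.** A dictionary is a family of unit vectors of $L^2(\mu)$. For a finite, nonempty, linearly independent sub-dictionary $S$, let $\mathcal P_S$ be the orthogonal projection onto its span. The population-level EDMD forecast of $\mathcal K^tf$ is $(\mathcal P_S\mathcal K)^t\mathcal P_Sf$. Define
$$\operatorname{cost}(S)=|S|/\lambda_{\min}(S),$$
where $\lambda_{\min}(S)$ is the smallest eigenvalue of the Gram matrix of $S$. For orthonormal $S$ the cost is the size.

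The seeds are the $2d$ *state coordinates* $\cos2\pi x_i$ and $\sin2\pi x_i$. At horizon $T$ we are given a finite initial dictionary $\mathcal D_T$. Let $\mathsf N(G,T,\varepsilon)$ be the least cost of an $S\subset\mathcal D_T$ whose EDMD forecasts of all state coordinates have error at most $\varepsilon$ for all $t\le T$. It is $\infty$ if no such $S$ exists. The *selection rate* is
$$\mathsf R(G)=\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\frac1T\log\mathsf N(G,T,\varepsilon).$$

**A universal dictionary.** Consider the sets $E\subset[0,1)^d$ with $\mu(E)>0$ that are defined by finitely many polynomial inequalities with rational coefficients. The dictionary $\mathcal D^{\rm sa}$ consists of the functions $\mathbf 1_E/\sqrt{\mu(E)}$, listed by increasing bit length of the shortest description of $E$. It does not depend on the map.

> **Algorithm 1: Sub-dictionary selection by itineraries**
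>
> **Input:** The map $G$, a horizon $T$, a rate $R'>0$, an integer $B\ge1$, and a number $\Lambda\ge2$ exceeding the Lipschitz constant of $G$.
>
> **Step 1:** Put $L=\lceil T/B\rceil$. Divide $[0,1)^d$ into half-open cubes of side $\varrho=1/\lceil\Lambda^{2L}\rceil$.
>
> **Step 2:** On each cube, replace $G^L$ by its Taylor polynomial of degree $B+2$ at the center. Round the coefficients to dyadic rationals with precision $\Lambda^{-(B+3)L}$. Call the resulting map $\hat G$. A cube is *tame* if its image under $\hat G$ meets at most $e^{R'L}$ cubes.
>
> **Step 3:** The *word* of $x$ lists the cubes containing $x,\hat Gx,\hat G^2x,\dots$. It ends with the first cube that is not tame, or with the cube of $\hat G^Bx$, whichever comes first. Partition $\mathcal M$ by words.
>
> **Output:** The normalized indicators of the parts of positive measure, and the EDMD matrix recomputed on them.

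## 3 Theoretical results

We state the upper bound first, then the lower bound and its consequences. Background is in Appendix A and proofs are in Appendix B.

### 3.1 The entropy rate is sufficient

**Theorem 1 (Universal dictionary).** Let $G$ satisfy Assumption 1 and let $R>h^*(G)$. There are $R'$, $B$ and $C$ such that, for all large $T$, Algorithm 1 selects an orthonormal set $S_T$ from the first $e^{CT}$ elements of $\mathcal D^{\rm sa}$, with $|S_T|\le e^{RT}$. For every continuous $f$,
$$\max_{t\le T}\big\|\mathcal K^tf-(\mathcal P_{S_T}\mathcal K)^t\mathcal P_{S_T}f\big\|\longrightarrow0 .$$

### 3.2 The entropy rate is necessary for typical maps

No exponential lower bound can hold for every map and every dictionary, since the dictionary may contain the delay observables of that map. We therefore perturb the map after the dictionary has been fixed.

A *budget* is a function $\tilde N(T)\ge16$ with $\log\log\tilde N(T)=o(T)$. Given a budget, set
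$$D=\sqrt{\frac{T}{\log\log\tilde N(T)}},\qquad r=\frac1{\lceil\exp(T/D^{1/2})\rceil},\qquad a=\exp(-T/D^{1/4}).\tag{1}$$
Then $D\to\infty$, $D\le\sqrt T$, and $\sum_T ar^{-k}<\infty$ for every $k$.

**The random perturbation.** For each $T\ge T_0$ we define, independently, a random map $\phi_T$, called *level $T$*. Take a grid of cubes of side $r$, shifted by a uniform random vector. Give each cube $c$ an independent vector $v_c$, drawn from a fixed smooth density on the unit ball that vanishes near its boundary.

Let $\zeta_c$ be a cutoff supported inside $c$, equal to $1$ at distance at least $r^2$ from $\partial c$, with $\|\zeta_c\|_{C^k}\le C_kr^{-2k}$. In coordinates $y$ centered in $c$, define the vector field with components
$$\frac a{d-1}\sum_j\partial_j\big[\zeta_c\,(v_{c,i}\,y_j-v_{c,j}\,y_i)\big],\qquad i=1,\dots,d.$$
It is divergence-free and equals $av_c$ where $\zeta_c\equiv1$. Let $\phi_T$ be its time-one map. Then $\phi_T$ preserves volume and maps each cube to itself. For large $T$,
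$$\phi_T(z)=z+av_c\quad\text{on the core }\{z\in c:\operatorname{dist}(z,\partial c)\ge2r^2\}.$$

The norms $\|\phi_T-\mathrm{id}\|_{C^k}$ have deterministic summable bounds. Hence $\Phi=\lim_n\phi_n\circ\dots\circ\phi_{T_0}$ is a volume-preserving $C^\infty$ diffeomorphism, and it lies in any prescribed $C^\infty$ neighborhood of the identity when $T_0$ is large.

For $F$ satisfying Assumption 1, we call $G=\Phi\circ F$ the *random perturbation of $F$*. We always take $T_0$ large enough that $G$ satisfies the same case of Assumption 1. In case (A) this uses structural stability.

For a real $f\in C^1(\mathcal M)$ with $|f|\le1$, and for $R\ge0$, define
$$\operatorname{err}_T(G,f,R)=\min\Big\{\Big\|f\circ G^T-\sum_{\psi\in\mathcal D_T}c_\psi\psi\Big\|:\ \sum_\psi|c_\psi|\le e^{RT/2}\Big\},$$
$$\Delta_R(G,f)=\big\|(f-\Pi_Gf)\,\mathbf 1_{\{h_G>R\}}\big\|_{L^2(\nu_G)}.$$

**Theorem 2 (Lower bound for every dictionary).** Fix a budget, a map $F$ satisfying Assumption 1, and dictionaries $\mathcal D_T$ with $|\mathcal D_T|\le\tilde N(T)$. The dictionaries may depend on $F$. Let $G$ be the random perturbation of $F$. For all $f$ and $R$ as above and all $\varepsilon>0$,
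$$\mathbb P\big[\operatorname{err}_T(G,f,R)\le\Delta_R(G,f)-\varepsilon\big]\longrightarrow0 .$$

The coefficient vector $c$ of $\mathcal P_S\mathcal K^Tf$ satisfies $\|c\|_1^2\le|S|\,\|c\|_2^2\le\operatorname{cost}(S)$. Therefore
$$\operatorname{cost}(S)\le e^{RT}\quad\Longrightarrow\quad\operatorname{dist}(\mathcal K^Tf,\operatorname{span}S)\ge\operatorname{err}_T(G,f,R).\tag{2}$$
So Theorem 2 applies to every selection rule, even one that knows $G$ exactly, and to every forecast that is linear in the selected observables.

In case (A), when $R<h^*(G)$, the number $\Delta_R(G,f)$ is the standard deviation of $f$ on the attractor. This is the limiting error of the constant forecast $\int f\,d\nu_G$.

**Theorem 3 (Entropy law).**

(i) Under the hypotheses of Theorem 2, $\mathsf R(G)\ge h^*(G)$ almost surely.

(ii) Suppose also that $T^{-1}\log\tilde N(T)\to\infty$, and let $\mathcal D_T$ consist of the first $\lfloor\tilde N(T)\rfloor$ elements of $\mathcal D^{\rm sa}$. Then $\mathsf R\le h^*$ for every map satisfying Assumption 1. In particular, $\mathsf R(G)=h^*(G)$ almost surely.

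### 3.3 Consequences and sharpness

**Corollary 4 (No conditioning assumption).** Fix $F$, $\mathcal D_T$ and $f$ as in Theorem 2, and positive integers $n(T)=e^{o(T)}$. Let $G$ be the random perturbation of $F$ for the budget $n(T)(\tilde N(T)+1)^{n(T)}$. For every $\varepsilon>0$, with probability tending to one, all $S\subset\mathcal D_T$ with $|S|\le n(T)$ satisfy
$$\operatorname{dist}(\mathcal K^Tf,\operatorname{span}S)\ge\|f-\Pi_Gf\|_{L^2(\nu_G)}-\varepsilon .$$

The PPR leakage bound of [1] discounts time by $\alpha/r_{\max}$. Here $\alpha<1$ is the damping factor, and $r_{\max}=\|K^\intercal\|_\infty$ for the EDMD matrix $K$. The next result shows that, for accurate models of perturbed chaotic maps, this discount stays away from $1$ whichever dictionary is used.

**Corollary 5 (Row sums).** In the setting of Theorem 2, choose for each $T$ a set $S\subset\mathcal D_T$ containing the normalized state coordinates, and a matrix $K$ acting on coefficient vectors over $S$. Both may depend measurably on $G$. Suppose that the errors of the $T$-step forecasts of the state coordinates tend to zero in probability. Then, for every $R\ge0$,
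$$\mathbb P\big[h^*(G)>R\ \text{ and }\ \|K^\intercal\|_\infty\le e^{R/2}\big]\longrightarrow0 .$$

**Corollary 6 (Generic attractors).** Fix $\mu$ and dictionaries within a budget. In the $C^\infty$-open set of maps satisfying (A), those with $\mathsf R(G)\ge h^*(G)$ form a residual set.

**Proposition 7 (The budget condition is sharp).** For every $\kappa>0$ there are dictionaries with $\log\log|\mathcal D_T|\le\kappa T$ for large $T$ and the following property. For every $G$ satisfying (V) and every $\varepsilon>0$, we have $\mathsf N(G,T,\varepsilon)\le2d(T+1)$ for all large $T$.

### 3.4 Sketch of proof for Theorem 2

Let $u=(f-\Pi_Gf)\mathbf 1_{\{h_G>R\}}$. We freeze the perturbation except in a fraction $D/T$ of the level-$T$ cubes. An orbit of length $T$ meets about $D$ unfrozen cubes. Up to a small error, $u(G^Tx)$ is then computed by a decision tree of depth about $D$.

Resampling a typical queried variable decorrelates the output. The average Efron–Stein degree is therefore almost the maximal one, and nearly all the mass lies on sets containing almost every query. Such a set locates the orbit at most times. Where the entropy exceeds $R$, we can discard all sets that are compatible with more than about $e^{-RT}$ of the initial points.

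What remains has correlation at most about $e^{-RT/2}$ with any fixed unit vector. Since its degree is small, hypercontractivity makes this bound simultaneous over $\tilde N(T)$ vectors.

## 4 Examples

**The cat map.** Let $F$ be given by $\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with entropy $h=\log\frac{3+\sqrt5}2$. Selecting $4(T+1)$ Fourier modes gives exact forecasts. By Corollary 6 this success is exceptional: for a generic nearby map, the selection rate is at least its entropy, which is close to $h$. The same holds for any other prescribed dictionaries within a budget.

**Mixed phase space.** Case (V) includes the standard map at every parameter. For its random perturbation, Theorem 2 places the unavoidable error on the chaotic components whose entropy exceeds $R$. Regular islands do not contribute to $\Delta_R$.

**Dissipative maps.** Case (A) includes the DA and Plykin attractors on the two-torus, sampled from a smooth density on a trapping region.

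## 5 Conclusions

For typical maps in the two classes considered, the best well-conditioned selection from a dictionary of size $\exp\exp(o(T))$ grows at exactly the entropy rate. Observables built from the dynamics, such as delays, need only dimension $O(T)$. Selecting observables is thus exponentially more expensive than constructing them, and no ranking rule removes the gap.

Several questions remain. Without the charge for conditioning, we exclude prescribed subexponential sizes but do not obtain the sharp exponent. Our limits come without convergence rates. Algorithm 1 uses the map itself, and we do not claim that PPR attains the optimal rate. Nonhyperbolic dissipative attractors are not covered.

## A Background

### A.1 Ergodic theory

Let $G$ satisfy Assumption 1 and write $\nu=\nu_G$. We use the following classical facts.

**(E1) Entropy formula [14, 20].** Let $J_n(y)=\prod_i\max(1,s_i)$, where the $s_i$ are the singular values of the derivative of $G^n$ at $y$. Then $J_{n+m}(y)\le J_n(y)J_m(G^ny)$. For $\mu$-almost every $x$, the Birkhoff averages of each $\varphi_n=n^{-1}\log J_n$ converge to a limit $\bar\varphi_n(x)$. By the entropy formula and Kingman's theorem, $\inf_n\bar\varphi_n(x)=h_G(x)$.

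**(E2) Shannon–McMillan–Breiman.** For a finite partition $\xi$, the *name* of $x$ is the sequence of cells containing $G^tx$. For $\nu$-almost every $x$, the probability of its name at times $0,\dots,n-1$ is $e^{-nh(\xi,x)+o(n)}$. So is the conditional probability of that name given the name at negative times. Moreover, $h(\xi,x)\to h_G(x)$ along any sequence of partitions with mesh tending to zero.

**(E3) Rokhlin–Sinai [13].** There are increasing $\sigma$-algebras $\mathcal A_j=G^{-j}\mathcal A_0$, $j\in\mathbb Z$, that generate all measurable sets and intersect in the Pinsker algebra. For the dyadic partitions $\xi_k$,
$$\Pi_Gf=\lim_k\lim_n\lim_m\mathbb E_\nu\Big[f\ \Big|\ \bigvee_{i=n}^mG^{-i}\xi_k\Big].$$
In case (V), this formula and (E1) give versions of $\Pi_Gf(x)$ and $h_G(x)$ that are jointly measurable in $(G,x)$.

**(E4) Hyperbolic attractors [19, 20, 21].** In case (A), $\nu_G$ and its entropy depend continuously on $G$. There are $C$ and $\theta<1$, depending on $G$, such that
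$$\Big|\int(\varphi\circ G^n)\,\rho\,dx-\int\varphi\,d\nu\Big|\le C\theta^n\|\varphi\|_{C^1}\|\rho\|_{C^1}\tag{3}$$
for every $C^1$ probability density $\rho$ supported in $\overline{\mathcal U}$.

Also, $x\sim\mu$ can be coupled to a point $x'$ whose law is absolutely continuous with respect to $\nu$, so that their orbits converge exponentially. This is absolute continuity of the stable foliation. Near the attractor, the projections of volume and of $\nu$ along stable leaves are both equivalent to volume on an unstable plaque, and one draws $x'$ from the conditional measure of $\nu$ on the same stable leaf.

### A.2 Functions of independent variables

Let $\sigma=(\sigma_c)$ be finitely many independent uniform variables on $\{1,\dots,T\}$, and let $\mathbb E_c$ average over $\sigma_c$. Every real function $w(\sigma)$ has an orthogonal Efron–Stein decomposition $w=\sum_Uw_U$, determined by
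$$\mathbb E[w\mid\sigma_U]=\sum_{W\subset U}w_W .$$
If $w$ depends only on $\sigma_V$, then $w_U=0$ unless $U\subset V$. By [12, Chapter 8],
$$\sum_U|U|\,\mathbb Ew_U^2=\sum_c\mathbb E(w-\mathbb E_cw)^2.\tag{4}$$
If $w_U=0$ for all $|U|>k$, then hypercontractivity [12, Theorem 10.21] gives, for $q\ge2$,
$$(\mathbb E|w|^q)^{2/q}\le(qT)^k\,\mathbb Ew^2.\tag{5}$$

## B Proofs

Throughout, $x_t=G^tx$, and $C$ denotes constants independent of $T$.

### B.1 Proof of Theorem 1

*Goal.* We show that the partition of Algorithm 1 is small and gives accurate forecasts.

*Strategy.* EDMD on a partition is a Markov chain. We show that every realization of this chain follows the true orbit.

**Step 1: size and description length.** Fix $h^*(G)<R'<R$, and choose $B$ with $R'+2d(\log\Lambda)/B<R$. For large $T$, the number of words is at most
$$(B+1)\varrho^{-d}e^{R'LB}\le e^{RT}.$$

The chain rule and induction bound the derivatives of $G^L$ of order $k$ by $C_k\Lambda^{kL}$. Hence $\operatorname{dist}(\hat Gx,G^Lx)\le C\Lambda^{-(B+3)L}$. Iterating gives, for large $T$,
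$$\operatorname{dist}(\hat G^bx,G^{bL}x)\le\varrho\qquad(0\le b\le B).\tag{6}$$

The lifted image of a cube has diameter $o(1)$, so it meets at most one lift of any given cube. Each part is therefore defined by at most $2d(B+1)$ polynomial inequalities. They have bounded degree and rational coefficients of $O(T)$ bits. Thus its normalized indicator is among the first $e^{CT}$ elements of $\mathcal D^{\rm sa}$.

**Step 2: a criterion for tameness.** Let $y$ be within $\varrho$ of a cube $c$. On $c$, the map $\hat G$ differs from the linearization of $G^L$ at $y$ by at most $C\Lambda^{2L}\varrho^2+\varrho\le C\varrho$. The cubes meeting $\hat G(c)$ therefore lie in a box of volume at most $C\varrho^dJ_L(y)$. So $c$ is tame whenever
$$CJ_L(y)\le e^{R'L}.\tag{7}$$

Split an orbit segment into blocks of length $n$ and average over the $n$ offsets. Submultiplicativity gives
$$\log J_L(y)\le\sum_{i<L}\varphi_n(G^iy)+C_n .$$
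For almost every $x$, use (E1) to choose $n$ with $\bar\varphi_n(x)<R'$. Uniformly in $t\le T$,
$$\sum_{i<L}\varphi_n(x_{t+i})=L\bar\varphi_n(x)+o(T).$$
Put $\eta=(2+\sqrt d)\Lambda^L\varrho$, so that $T\eta\to0$. By uniform continuity of $\varphi_n$, the following holds for large $T$, depending on $x$. If $t\le T$ and the orbit of $y$ stays within $T\eta$ of the orbit of $x_t$ for $L$ steps, then $y$ satisfies (7).

**Step 3: the chain follows the orbit.** Put $X_0=x$. Draw $Y_t$ from $\mu$ conditioned on the part containing $X_t$, and set $X_{t+1}=GY_t$. Null parts are almost surely avoided, and
$$(\mathcal P_{S_T}\mathcal K)^t\mathcal P_{S_T}f(x)=\mathbb Ef(Y_t).$$
We claim that
$$\operatorname{dist}(G^jX_t,x_{t+j})\le t\eta\qquad(0\le j\le T-t).$$

This is clear for $t=0$. Suppose it holds for $t$. If $(b+1)L\le T-t$, then $y=G^{bL}X_t$ satisfies (7). By (6), the cube of $\hat G^bX_t$ is tame. Hence the common word of $X_t$ and $Y_t$ includes every index $b\le\lfloor(T-t)/L\rfloor$.

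By (6) again, the orbits of $X_t$ and $Y_t$ are within $(2+\sqrt d)\varrho$ at these times $bL$. They are therefore within $\eta$ at all times up to $T-t$. This proves the claim for $t+1$, and it gives $\operatorname{dist}(Y_t,x_t)\le(T+1)\eta$ for all $t\le T$.

So $\max_{t\le T}|\mathbb Ef(Y_t)-f(x_t)|\to0$ for almost every $x$. Dominated convergence finishes the proof. ∎

### B.2 Three properties of chaotic orbits

*Goal.* For a fixed map, we show that orbits of positive entropy rarely return, cannot be listed cheaply, and forget information of size $o(T)$.

*Strategy.* We argue under the invariant measure, then transfer to $\mu$ using (E4).

**Lemma 8.** Let $G$ satisfy Assumption 1, let $R\ge0$, and put $\Omega_R=\{x:h_G(x)>R\}$.

(i) Suppose $\log(1/\tau_T)/\log T\to\infty$. Let $n_T(x)$ be the largest number of points among $x_0,\dots,x_{T-1}$ that are pairwise more than $\tau_T$ apart. Then $\int_{\Omega_R}(T-n_T)\,d\mu=o(T)$.

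(ii) Let $\delta_T\to0$, and let $\mathcal Y_T\subset\mathcal M^T$ have at most $e^{RT+o(T)}$ elements. Then
$$\mu\Big\{x\in\Omega_R:\ \frac1T\sum_{t<T}\operatorname{dist}(x_t,y_t)\le\delta_T\text{ for some }y\in\mathcal Y_T\Big\}\longrightarrow0 .$$

(iii) In case (V), let $u$ be real and bounded with $\Pi_Gu=0$. Let $\mathcal W_T$ be Markov operators that preserve $\mu$ and have transition densities at most $e^{o(T)}$. Then
$$\frac1T\sum_{n<T}\|\mathcal W_T(u\circ G^n)\|^2\longrightarrow0 .$$

*Proof.* We first prove (i) and (ii) with $\nu$ in place of $\mu$. Fix $\varepsilon>0$. By (E2), there are $\eta>0$ and a fine grid partition $\xi$ such that $h(\xi,x)>R+2\eta$ on $\Omega_R$, outside a set of measure $\varepsilon$. We may also assume that the $\tau$-neighborhood of $\partial\xi$ has measure at most $C\tau$ for all $\tau$. Almost every translate of a grid has this property, because the distribution functions of the marginals of $\nu$ are differentiable almost everywhere.

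(i) Let $\Lambda\ge2$ be a Lipschitz constant of $G$, and put $n=\lfloor\log(1/\tau_T)/(2\log\Lambda)\rfloor$. Outside a set of measure $Cn\sqrt{\tau_T}=o(1)$, every point within $\tau_T$ of $x$ has the same name as $x$ at times $0,\dots,n-1$.

Suppose in addition that $\operatorname{dist}(G^{-t}x,x)\le\tau_T$ for some $1\le t\le T$. Then this name is the periodic continuation of the last $t$ symbols of the past. Given the past, there are at most $T$ such names. Those with conditional probability at most $e^{-\eta n}$ have total probability at most $Te^{-\eta n}=o(1)$.

By (E2), the points of $\Omega_R$ with such a return have measure at most $\varepsilon+o(1)$. The times without a return to an earlier point give a $\tau_T$-separated set. Invariance of $\nu$ and $\Omega_R$ now yields (i).

(ii) By Markov's inequality, outside a set of measure $o(1)$ the orbit is within $\sqrt{\delta_T}$ of $\partial\xi$ at no more than $\delta_T^{1/4}T$ times. If $y$ is as in the statement, then $\operatorname{dist}(x_t,y_t)>\sqrt{\delta_T}$ at no more than $\sqrt{\delta_T}\,T$ times. So the name of $x$ differs from the sequence of cells of $y$ in $o(T)$ places.

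This leaves $e^{RT+o(T)}$ possible names. Those of probability at most $e^{-(R+\eta)T}$ have total probability $o(1)$. By (E2), the others cover at most $\varepsilon+o(1)$ of $\Omega_R$.

In case (A), $\Omega_R$ is empty or everything, and we use the coupling in (E4). Events whose $\nu$-probability tends to zero also have vanishing probability for $x'$. For (i), discard the first $\sqrt T$ times and apply the result to $x'$ with $\tau_T+e^{-T^{1/3}}$. For (ii), apply it with $\delta_T+T^{-1/2}$.

(iii) By (E3), $u$ is the $L^2$ sum of the bounded functions $\mathbb E[u\mid\mathcal A_j]-\mathbb E[u\mid\mathcal A_{j-1}]$. Since $\mathcal W_T$ is an $L^2$ contraction, it suffices to treat one such function $w$, with $|w|\le b$. The functions $w\circ G^n$ are martingale differences.

For a probability density $\rho$, put $m_n=\int(w\circ G^n)\rho\,d\mu$. The inequalities of Jensen and Azuma–Hoeffding give
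$$\exp\Big(\sum_{n<T}\frac{m_n^2}{b^2}\Big)\le\int\exp\Big(\sum_{n<T}\frac{m_n\,w\circ G^n}{b^2}\Big)\rho\,d\mu\le\|\rho\|_\infty\exp\Big(\sum_{n<T}\frac{m_n^2}{2b^2}\Big).$$
Thus $\sum_nm_n^2\le2b^2\log\|\rho\|_\infty$. Apply this to each transition density of $\mathcal W_T$. ∎

### B.3 Proof of Theorem 2

*Goal.* We construct a function $\tilde g$ that is close to the unpredictable part of $\mathcal K^Tf$ and nearly orthogonal to all of $\mathcal D_T$.

*Strategy.* Lemma 9 transfers Lemma 8 to the random map. Lemmas 10 and 11 remove two kinds of Efron–Stein components at negligible cost. Lemma 12 bounds the correlations of what remains.

From now on, $\mathbb P$ and $\mathbb E$ include an independent initial point $x\sim\mu$. Put
$$\chi=\mathbf 1_{\Omega_R},\qquad u=(f-\Pi_Gf)\chi .$$
Then $|u|\le2$. Also $\Pi_Gu=0$, because invariant sets belong to the Pinsker algebra.

Both $\chi$ and $u$ are random functions. Let $\chi_T$ and $u_T$ be their pointwise conditional expectations given the levels below $T$, and define
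$$g=\chi_T(x)\,u_T(x_T).$$
By martingale convergence, $\chi_T\to\chi$ and $u_T\to u$ in mean square. In case (A), $u$ is a combination of $f$ and $1$ with random scalar coefficients, so $\mathbb E\|u_T-u\|_\infty^2\to0$. In case (V), $x_T$ has law $\mu$ given $G$. Since $\chi$ is invariant, in both cases
$$\mathbb E|g-u(x_T)|^2\to0 .\tag{8}$$

Write $G=G_2\circ\phi_T\circ G_1$, where $G_1$ consists of $F$ and the lower levels, and $G_2$ of the higher levels. These maps are independent of level $T$. They and their inverses have deterministic $C^2$ bounds. Let $\Lambda\ge2$ be a deterministic Lipschitz constant for $G$.

Put $z_s=G_1x_s$, and let $\mathcal V$ be the set of level-$T$ cubes visited by $z_0,\dots,z_{T-1}$. For $v$ distributed as $v_c$, define
$$\mathcal W_Tw(z)=\mathbb E_v\,w\big(G_2(z+av)\big).$$
This Markov operator preserves volume. Its transition densities have $C^1$ norm at most $Ca^{-d-1}=e^{o(T)}$.

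**Lemma 9.** Each of the following is $o(T)$:
$$\text{(a) }\ \mathbb E\big[\chi_T(x)(T-|\mathcal V|)\big],\qquad\text{(b) }\sum_{s<T}\mathbb P[z_s\text{ is not in a core}],$$
$$\text{(c) }\sum_{s<T}\mathbb E\big|\mathcal W_T(u_T\circ G^{T-1-s})(z_s)\big| .$$

*Proof.* We may replace $\chi_T$ and $u_T$ by $\chi$ and $u$. For (a), apply Lemma 8(i) with $\tau_T=Cr$ to each realization of $G$, and use bounded convergence.

In case (V), $z_s$ is uniform given the perturbation. Each term of (b) is then $O(r)$, and (c) follows from Lemma 8(iii) and bounded convergence.

In case (A), the transition density at $z_s$ is supported within $o(1)$ of $G(\overline{\mathcal U})$, hence in $\mathcal U$ for large $T$. Since $\int u\,d\nu_G=0$, (3) gives
$$|\mathcal W_T(u\circ G^n)(z_s)|\le C\theta^ne^{o(T)}.$$
For each realization and each $\varepsilon>0$, this tends to zero uniformly over $n\ge\varepsilon T$. Bounded convergence gives (c).

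For (b) in case (A), choose $0\le\varphi\le1$ that equals $1$ off the cores, is supported within $3r^2$ of the cube boundaries, and has $\|\varphi\|_{C^1}\le Cr^{-2}$. Put $n=\lfloor T/D^{1/3}\rfloor=o(T)$. By (3) and (1), for each realization and uniformly over $s\ge n$,
$$\Big|\int\varphi(z_s)\,d\mu-\int\varphi(z_n)\,d\mu\Big|\le C\theta^nr^{-2}\to0 .$$
The map $\phi_T$ moves points by at most $Ca/r$. So $z_n$ is within $C\Lambda^na/r\le r^2$ of $G_1(G_2G_1)^nx$. The latter point is independent of the grid shift, and thus lies within $4r^2$ of a cube boundary with probability $O(r)$. Hence $\mathbb E\varphi(z_n)=O(r)$, which proves (b). ∎

**The decision tree.** We generate level $T$ in the following equivalent way. Give each cube $T$ independent candidate vectors and a uniform selector $\sigma_c\in\{1,\dots,T\}$, and let $v_c$ be the selected candidate. Independently, call each cube *active* with probability $p=D/T$. Activity has no effect on $G$. We make these choices for all $T$ on one probability space.

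Let $\mathcal E$ record everything except $x$ and the selectors of the active level-$T$ cubes. Efron–Stein decompositions are taken in these selectors, with $x$ and $\mathcal E$ fixed. Let $Q$ be the set of active cubes in $\mathcal V$. Changing selectors outside $Q$ changes neither $Q$ nor $x_T$. Therefore
$$\mathbf 1_{\{Q=V\}}\ \text{ and }\ g\,\mathbf 1_{\{Q=V\}}\quad\text{depend only on }\sigma_V .\tag{9}$$
In particular, the event $\{c\in Q\}$ does not depend on $\sigma_c$.

Put
$$D_+=D+D^{2/3},\qquad g'=g\,\mathbf 1_{\{|Q|\le D_+\}} .$$
By (9), $g'_U=0$ when $|U|>D_+$. Given $x$ and the perturbation, $|Q|$ is binomial with mean and variance at most $D$. The Chebyshev and Cauchy–Schwarz inequalities give
$$\mathbb P[|Q|>D_+]\le D^{-1/3},\qquad\mathbb E\big[|Q|\,\mathbf 1_{\{|Q|>D_+\}}\big]=o(D).\tag{10}$$

**Lemma 10 (Almost all mass has almost full degree).** There are $\delta_T\to0$ such that, with $D_-=D_+-\delta_TD$,
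$$\sum_{|U|<D_-}\mathbb E|g'_U|^2\le\delta_T .$$

*Proof.* We first show that
$$\frac1D\,\mathbb E\sum_{c\in Q}(g-\mathbb E_cg)^2=\mathbb Eg^2+o(1).\tag{11}$$
By (9), and because activity is independent of everything else, the left side equals
$$\frac1T\,\mathbb E\big[|\mathcal V|\,g^2\big]-\frac1T\,\mathbb E\sum_{c\in\mathcal V}g\,\mathbb E_cg .$$
Since $g^2\le4\chi_T(x)$, Lemma 9(a) shows that the first term is $\mathbb Eg^2+o(1)$.

A resampled selector picks a different candidate with probability $1-1/T$. Up to an error $O(1/T)$, we may therefore replace $\mathbb E_cg$ in the second term by $g^c$, the value of $g$ after $v_c$ is replaced by an independent copy $v$.

Let $s$ be the time of the first visit to $c$. If $z_s$ lies in the core and the modified orbit visits $c$ only once, then
$$g^c=\chi_T(x)\,u_T\big(G^{T-1-s}G_2(z_s+av)\big).\tag{12}$$
For each fixed $c$, the modified system has the same law as the original and the same $\chi_T$. The number of cubes that the original orbit visits more than once is at most $T-|\mathcal V|$. Both sides of (12) are bounded by $2\chi_T(x)$. By Lemma 9(a) and (b), using (12) for every $c\in\mathcal V$ changes the second term by $o(1)$.

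Averaging (12) over $v$ gives $\chi_T(x)\,\mathcal W_T(u_T\circ G^{T-1-s})(z_s)$. By Lemma 9(c), the second term is $o(1)$. This proves (11).

The operator $1-\mathbb E_c$ is an $L^2$ contraction that commutes with $\mathbf 1_{\{c\in Q\}}$. By (10), equation (11) therefore remains true with $g'$ on its left side. By (9), $g'-\mathbb E_cg'$ vanishes when the active cube $c$ is not in $Q$. So (4) gives
$$\sum_U|U|\,\mathbb E|g'_U|^2=D\,\big(\mathbb Eg^2+o(1)\big).$$
Since $\sum_U\mathbb E|g'_U|^2\le\mathbb Eg^2$, there are positive $\delta_T\to0$ with
$$\sum_U(D_+-|U|)\,\mathbb E|g'_U|^2\le\delta_T^2D .$$
All terms are nonnegative, and $D_+-|U|>\delta_TD$ when $|U|<D_-$. ∎

Now set
$$q=\log\tilde N(T),\qquad\beta=e^{-RT}\,T^{-2}\,(2qT^2)^{-D_+}.$$
By (1), $\beta=e^{-RT-o(T)}$. For a set $U$ of active cubes, define the event
$$E_U=\{U\subset Q,\ |Q|\le D_+\}.$$
Call $U$ *heavy* if $|U|\ge D_-$ and $\mathbb P[E_U\mid\mathcal E]>\beta$. Let $H$ be the event that $E_U$ occurs for some heavy $U$.

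**Lemma 11 (Heavy sets are rarely met).** $\mathbb E[\chi_T(x)\mathbf 1_H]\to0$.

*Proof.* It suffices to show that $\mathbb P[H,\ x\in\Omega_R]\to0$. Since $\sum_U\mathbf 1_{E_U}\le2^{D_+}$, there are at most $2^{D_+}/\beta$ heavy sets. Each has at most $D_+$ elements.

For each heavy $U$, and each assignment of distinct times in $[0,T)$ to its cubes, define a sequence $y$ as follows. If $s$ is the latest assigned time with $s\le t$, and $c$ is its cube, put
$$y_t=G^{t-s}G_1^{-1}(\text{center of }c).$$
If there is no such $s$, put $y_t=0$. This gives a family $\mathcal Y_T$ of at most $(2T)^{D_+}/\beta=e^{RT+o(T)}$ sequences. The family does not depend on $x$.

Divide $[0,T)$ into blocks of length $\ell=\lceil T/D^{3/4}\rceil$. By (1),
$$T/\ell\to\infty,\qquad p\ell\to\infty,\qquad\Lambda^{2\ell}r\to0 .$$
A *mark* is the time of the first visit to an active cube. Call a block *poor* if it has fewer than $p\ell/4$ marks.

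Given $x$ and the perturbation, the first-visit times are marks independently with probability $p$. By Chebyshev's inequality, a block with at least $\ell/2$ first-visit times is poor with probability $O(1/(p\ell))$. There are at most $1+2(T-|\mathcal V|)/\ell$ other blocks. By Lemma 9(a),
$$\mathbb E\big[\chi(x)\cdot\#\{\text{poor blocks}\}\big]=o(T/\ell).$$

Suppose that $E_U$ occurs with $U$ heavy. Then $|Q\setminus U|\le\delta_TD$. So, among the blocks that are not poor, at most $4\delta_TT/\ell$ have no mark from $U$. Assign to the cubes of $U$ their true first-visit times. The resulting $y\in\mathcal Y_T$ satisfies
$$\operatorname{dist}(x_t,y_t)\le C\Lambda^{2\ell}r$$
whenever the block before that of $t$ has a mark from $U$.

Hence there are deterministic $\delta'_T\to0$ with the following property. On $H\cap\{x\in\Omega_R\}$, outside an event of probability $o(1)$, the orbit has mean distance at most $\delta_T'$ from some member of $\mathcal Y_T$. Apply Lemma 8(ii) to each realization of $G$ and $(\mathcal Y_T)$, and use bounded convergence. ∎

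Define
$$g''=g'\,\mathbf 1_{H^c},\qquad\tilde g=\sum_{|U|\ge D_-}g''_U .$$
Projection onto the degrees at least $D_-$ is a contraction. So (8), (10) and Lemmas 10 and 11 give
$$\mathbb E\,\|\tilde g-u\circ G^T\|^2\to0 .\tag{13}$$

**Lemma 12 (Incoherence).** $\displaystyle\mathbb E\max_{\psi\in\mathcal D_T}|\langle\tilde g,\psi\rangle|\le\frac{4e}T\,e^{-RT/2}$.

*Proof.* Condition on $\mathcal E$ throughout. Let $\psi$ be real with $\|\psi\|\le1$, and put $Z(\sigma)=\int\tilde g\,\psi\,d\mu$.

The event $H$ is determined by $Q$, so (9) holds for $g''$ too. In $g''=\sum_Vg''\mathbf 1_{\{Q=V\}}$, only terms with $V\supset U$ and $|V|\le D_+$ contribute to the component $U$. Thus, for $|U|\ge D_-$,
$$Z_U=\Big(\int g''\,\mathbf 1_{E_U}\,\psi\,d\mu\Big)_U .$$
This vanishes if $U$ is heavy or $|U|>D_+$. Otherwise
$$\mathbb P[E_U\mid\sigma_U]\le T^{|U|}\,\mathbb P[E_U]\le T^{D_+}\beta .$$
Since $|g''|\le2$, the Cauchy–Schwarz inequality gives
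$$\mathbb EZ_U^2\le\mathbb E\Big(\mathbb E\big[g''\mathbf 1_{E_U}\psi(x)\mid\sigma_U\big]\Big)^2\le4T^{D_+}\beta\ \mathbb E\big[\mathbf 1_{E_U}\psi(x)^2\big].$$
Summing over $U$ yields $\mathbb EZ^2\le4(2T)^{D_+}\beta$. By (5) and the choice of $\beta$,
$$(\mathbb E|Z|^q)^{1/q}\le2e^{-RT/2}/T .$$
For complex $\psi$ the bound at most doubles. Bounding the maximum by the $\ell^q$ sum over $\mathcal D_T$ costs a factor $\tilde N(T)^{1/q}=e$. ∎

*Proof of Theorem 2.* Write $\Delta=\Delta_R(G,f)$, so that $\int fu\,d\nu_G=\int u^2\,d\nu_G=\Delta^2$. By invariance in case (V) and by (3) in case (A),
$$\langle f\circ G^T,u\circ G^T\rangle\to\Delta^2,\qquad\|u\circ G^T\|\to\Delta .$$
By (13), the same limits hold in probability with $\tilde g$ in place of $u\circ G^T$.

Pairing the approximation error with $\tilde g$ gives
$$\operatorname{err}_T(G,f,R)\,\|\tilde g\|\ \ge\ \langle f\circ G^T,\tilde g\rangle-e^{RT/2}\max_{\psi\in\mathcal D_T}|\langle\tilde g,\psi\rangle| .$$
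By Lemma 12, the right side tends to $\Delta^2$ in probability. This proves the claim on $\{\Delta\ge\varepsilon\}$. On the complement, the event in the theorem is empty. ∎

### B.4 The entropy law and its consequences

*Proof of Theorem 3.* Convergence in probability gives almost sure convergence along a subsequence. So, almost surely,
$$\limsup_T\operatorname{err}_T(G,f,R)\ge\Delta_R(G,f)\tag{14}$$
for all rational $R\ge0$ and all state coordinates $f$.

Let $0\le R<h^*(G)$ be rational. Some state coordinate has $\Delta_R(G,f)>0$. Otherwise the whole state would be Pinsker measurable on $\Omega_R$, and the restriction of $G$ to this set of positive measure would have zero entropy.

For $\varepsilon<\Delta_R(G,f)$, (2) and (14) give $\mathsf N(G,T,\varepsilon)>e^{RT}$ for infinitely many $T$. Since $\mathsf N\ge1$ always, this proves (i). Part (ii) follows from Theorem 1, because $e^{CT}\le\tilde N(T)$ for large $T$. ∎

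*Proof of Corollary 4.* Form a new dictionary containing an orthonormal basis of $\operatorname{span}S$ for each $S\subset\mathcal D_T$ with $|S|\le n(T)$. It fits within the stated budget, whose iterated logarithm is $o(T)$.

In this dictionary, $\mathcal P_S\mathcal K^Tf$ has coefficients of $\ell^1$ norm at most $\sqrt{n(T)}$. This is eventually below $e^{RT/2}$ for every $R>0$. Apply Theorem 2 and let $R\downarrow0$. Since $\Pi_Gf=f$ on $\{h_G=0\}$, we have $\Delta_R\uparrow\|f-\Pi_Gf\|_{L^2(\nu_G)}$. ∎

*Proof of Corollary 5.* The $T$-step forecast of a state coordinate has coefficients of $\ell^1$ norm at most $\|K^\intercal\|_\infty^T$. If $\|K^\intercal\|_\infty\le e^{R/2}$, its error is therefore at least $\operatorname{err}_T(G,f,R)$. On $\{h^*(G)>R\}$, some state coordinate has $\Delta_R(G,f)>0$. Theorem 2 and the assumed accuracy give the claim. ∎

*Proof of Corollary 6.* Fix a rational $R\ge0$, a state coordinate $f$ and an integer $m\ge1$. By (E4), the set $\{h^*>R\}$ is open and $\Delta_R(\cdot,f)$ is continuous on it. Each $\operatorname{err}_T(\cdot,f,R)$ is also continuous.

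The maps in $\{h^*>R\}$ with $\operatorname{err}_T>\Delta_R-1/m$ for some $T\ge m$ thus form an open set. By Theorem 2 it is dense in $\{h^*>R\}$. Hence (14) holds outside a meager set, and (14) is all that the proof of Theorem 3(i) uses. ∎

*Proof of Proposition 7.* For an integer $\Lambda\ge2$, put $k=\lceil8d(\log\Lambda)/\kappa\rceil$. Consider the maps satisfying (V) with Lipschitz constant at most $\Lambda$ and $C^k$ norm at most $T$. By [22], this class has a $\Lambda^{-2T}$-net in the uniform metric whose cardinality has logarithm at most $C_\Lambda(T\Lambda^{2T})^{d/k}$. For large $T$ this is at most $e^{\kappa T/2}$.

Take every $\Lambda\le T$ for which that bound holds, and every $G'$ in the corresponding net. Put into $\mathcal D_T$ an orthonormal basis of
$$\operatorname{span}\{f\circ(G')^t:\ f\text{ a state coordinate},\ 0\le t\le T\}.$$
Then $\log\log|\mathcal D_T|\le\kappa T$ for large $T$.

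Given $G$, fix $\Lambda$ above its Lipschitz constant. For large $T$, select the basis $S$ of a nearest $G'$ in the net. It has at most $2d(T+1)$ elements, and each $\mathcal K^tf$ with $t\le T$ is within $C\Lambda^{-T}$ of its span. Since $\mathcal P_S\mathcal K$ is a contraction, these errors add over the time steps. The forecast error is at most $C(T+1)\Lambda^{-T}$, which tends to zero. ∎
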